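\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{assNM}{Assumption NM}
\newtheorem*{assLM}{Assumption LM}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\N}{\mathcal N}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Pol}{\mathsf P}
\newcommand{\md}{\mathsf m}
\newcommand{\one}{\mathbf 1}

\title{Optimal Wasserstein-$p$ Bounds for Averaged Nonlinear\\ Stochastic Approximation with Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the Polyak--Ruppert average of nonlinear stochastic approximation with Markovian observations, the best known rate of Gaussian approximation in the Wasserstein-$p$ distance is $n^{-1/4}$. We prove that the normalized average is within $Cp/\sqrt n$ of the Gaussian law with the same mean and covariance. This holds for every step-size exponent in $(0,1)$ and every geometrically ergodic chain, and it is optimal in both $n$ and $p$. At exponent $1/2$, extrapolation or a fixed reweighting of the iterates gives the same bound against the classical centered limit. The assumptions are local smoothness of the update and a moment bound on the iterates; no central limit theorem for the noise is assumed. For linear recursions and for smooth nonlinear recursions on a finite state space, the bounds hold uniformly for $p$ up to a power of $n$. They yield Gaussian high probability bounds with correction $\log(n/\delta)/\sqrt n$.
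\end{abstract}

\tableofcontents

\section{Introduction}
Let $\{\xi_k\}$ be a Markov chain with stationary law $\pi$, and let $\{\zeta_k\}$ be centered i.i.d.\ noise. Stochastic approximation (SA) estimates a zero $x^*\in\R^d$ of $\bar F(x)=\E_\pi F(x,\xi)$ by the recursion
\begin{equation}\label{eq:sa}
x_{k+1}=x_k-\gamma_k\bigl(F(x_k,\xi_k)+\zeta_k\bigr),\qquad \gamma_k=\gamma_1k^{-a}.
\end{equation}
Stochastic gradient descent (SGD) and temporal-difference (TD) learning have this form. The Polyak--Ruppert (PR) average and its normalized error are
\begin{equation}\label{eq:pr}
\bar x_n=\frac1{\lceil n/2\rceil}\sum_{n/2<k\le n}x_k,\qquad
\bar y_n=\sqrt{\lceil n/2\rceil}\,(\bar x_n-x^*).
\end{equation}
For $a\in(1/2,1)$ and under standard conditions, $\bar y_n$ converges in law to $\N(0,\bar\Sigma)$ \cite{PJ}. We study its distance from a Gaussian law in the Wasserstein metric $\W_p$. The dependence on $p$ matters because a statement at confidence $1-\delta$ uses $p\approx\log(1/\delta)$.

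\subsection{Polyak--Ruppert Average}
Kong and Srikant \cite{KS} proved
\begin{equation}\label{eq:KS}
\W_p\bigl(\bar y_n,\N(0,\bar\Sigma)\bigr)=\mathcal O\bigl(n^{-\bar r}+\sqrt n\,\gamma_n\bigr),
\end{equation}
assuming a moment bound for the iterates and a central limit theorem (CLT) with rate $n^{-\bar r}$ for the weighted noise. Their applications give $n^{-1/4}$ for nonlinear recursions, $n^{-1/6}$ for linear recursions driven by a geometrically ergodic chain, and $n^{-1/3}$ for linear recursions with independent data. Zhang and Xie \cite{ZX} obtained $n^{-1/4}$ for each fixed $p$ when the chain is uniformly ergodic. They also showed that this exponent is sharp for a uniform average compared with the centered limit.

Both analyses linearize the recursion, which produces three errors: a bias of order $\sqrt n\gamma_n$, a covariance mismatch of order $1/(n\gamma_n)$, and a random remainder of order $\sqrt{\gamma_n}$. The first two concern the choice of Gaussian reference. The third is the obstacle to a root-$n$ bound, since $\sqrt{\gamma_n}\gg n^{-1/2}$ for every $a<1$. We show that this remainder has a much smaller effect on the law of $\bar y_n$ than its size suggests.

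\medskip\noindent\textbf{Contributions:}
Theorem~\ref{thm:shape} states that, for every $a\in(0,1)$,
\begin{equation}\label{eq:intro}
\W_p\bigl(\bar y_n,\N(\E\bar y_n,\Cov\bar y_n)\bigr)\le \frac{Cp}{\sqrt n}.
\end{equation}
The constant does not depend on $p$, and the required sample size is polynomial in $p$ and in the assumed moment parameters. Proposition~\ref{prop:lower} gives a lower bound of order $p/\sqrt n$ against every Gaussian law.

Theorem~\ref{thm:explicit} makes the mean and covariance explicit. For $a<3/4$ and nonzero bias, it identifies the leading constant of the distance in \eqref{eq:KS}. For $a=1/2$, it gives the bound $Cp/\sqrt n$ against a Gaussian law that does not depend on $n$. The mean of that law is removed by Richardson--Romberg extrapolation, or by averaging one run with fixed weights that require no knowledge of the model. Either output is within $Cp/\sqrt n$ of the limit $\N(0,\bar\Sigma)$ of \eqref{eq:KS}, with no loss of effective sample size (Corollary~\ref{cor:rootn}).

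These results need two things that \eqref{eq:KS} does not. The maps $F(\cdot,\xi)$ must be smoother near $x^*$, and the moment bound must hold at order $\kappa p$ for a constant $\kappa=\kappa(a)$, rather than at about $2p$.

\subsection{Applications and High Probability Bounds}
We verify the moment bound at every order in the two Markovian settings of \cite{KS}. In the linear setting the smoothness condition is automatic, so the improvement requires no additional regularity or moments. Table~\ref{tab} compares the rates.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Distance to $\N(0,\bar\Sigma)$}&\multicolumn{2}{c}{Correction to the Gaussian tail bound}\\
Setting&\cite{KS}&This paper&\cite{KS}&This paper\\
\midrule
Nonlinear, finite chain (NM)&$n^{-1/4}$, $p=1$&$p\,n^{-1/2}$&$n^{-1/8}$&$n^{-1/2}\log(n/\delta)$\\
Linear, geometric chain (LM)&$p\,n^{-1/6}$&$p\,n^{-1/2}$&$n^{-1/6}\log(2/\delta)$&$n^{-1/2}\log(n/\delta)$\\
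\bottomrule
\end{tabular}
\caption{The entries from \cite{KS} concern the PR average. The new entries concern the extrapolated and reweighted averages with $a=1/2$, and also the PR average after a constant shift. For bounded initial conditions they hold uniformly over $p\le n^c$ and $\log(n/\delta)\le n^c$.}
\label{tab}
\end{table}

\subsection{Related Work}
The closest results are \cite{KS,ZX}. Fang, Koike and Su \cite{FKS} prove martingale CLTs in $\W_p$ and apply them to averaged SGD. Zhang and Xie ask whether linear dependence on $p$ is attainable under Markovian dependence, and they leave the dependence on $p$ for SA open. Theorem~\ref{thm:shape} gives linear dependence for averaged SA in fixed dimension.

In Kolmogorov and convex distances, Shao and Zhang \cite{SZ} obtain the rate $n^{-a/2}$ for centered SGD averages. Cai, Qin and Zhang \cite{CQZ} obtain it for scalar linear Markovian recursions after a bias correction. Lower bounds for SGD appear in \cite{BNS}. Butyrin et al.\ \cite{BMNS} give sharp rates for linear recursions with bounded i.i.d.\ data, and we claim no priority for the exponent in that special case. Bounds in Kolmogorov or convex distance do not imply \eqref{eq:intro}.

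A bias proportional to the step size, and its removal by extrapolation, are well known \cite{DDB,HCX,AG,LM}. CLTs for weighted averages are studied in \cite{WZW}. Our contribution to this topic is the distributional bound.

The proof uses the transport estimate along the Ornstein--Uhlenbeck flow \cite{OV,LNP,Bonis}. Fang and Koike \cite{FK} combined this estimate with antisymmetric exchangeable pairs and derived moderate deviations from it; we follow them on both points. Controlling normal approximation by resampling one and two coordinates goes back to Chatterjee \cite{Chat}, and measuring temporal dependence by resampling is due to Wu \cite{Wu}. We replace the series expansion and truncation of \cite{Bonis,FK} by an exact identity, whose weight is Barker's acceptance probability \cite{Barker}.

\medskip\noindent\textbf{Organization:}
Section~\ref{sec:form} lists the assumptions, Section~\ref{sec:main} states the results, and Section~\ref{sec:app} treats the applications. The longer proofs are in the appendices.

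\section{Formulation}\label{sec:form}
\begin{assumption}\label{a:step}
$\gamma_k=\gamma_1k^{-a}$, where $\gamma_1>0$ and $a\in(0,1)$.
\end{assumption}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean and operator norms, and $\|X\|_r=(\E|X|^r)^{1/r}$. The weighted norm of \cite{KS} changes only the constants. The distance $\W_p$ is the infimum of $\|X-Y\|_p$ over couplings, and a random vector in an argument of $\W_p$ stands for its law. The vector $Z$ is standard Gaussian. Positive constants $C,c$ may change between lines. They may depend on the model, the dimension, the step sizes and the weights, but never on $n$, $p$, $\delta$ or a variable moment order.

\subsection{Averaging Weights}
Fix $\theta\in(0,1)$ and a function $w:[0,1]\to\R$ of bounded variation that vanishes on $[0,\theta]$ and has $\int w=1$. Put
\[
w_k=w(k/n),\qquad \sigma_n^2=\sum_{k\le n}w_k^2,\qquad
\bar y_n^w=\frac1{\sigma_n}\sum_{k\le n}w_k(x_k-x^*),\qquad
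\beta_w=\frac{\int_0^1w(t)t^{-a}dt}{(\int_0^1w^2)^{1/2}}.
\]
Thus $\bar y_n^w$ is the error of the average $\sum w_kx_k/\sum w_k$, scaled by the square root of the effective sample size $(\sum w_k)^2/\sigma_n^2\sim n/\int w^2$. The choice $w=2\cdot\one_{(1/2,1]}$ gives exactly $\bar y_n$.

\subsection{Stability and Local Regularity}
The map $F$ is measurable and $\bar F(x^*)=0$.
\begin{assumption}\label{a:reg}
On a ball around $x^*$, and uniformly in $\xi$:
(i) the Jacobian of $F(\cdot,\xi)$ is bounded and Lipschitz;
(ii) the derivatives of $F(\cdot,\xi)$ of orders one, two and three are bounded and Lipschitz.
\end{assumption}
Theorem~\ref{thm:shape} uses only part (i). Let $A(\xi)=\nabla F(x^*,\xi)$ and $J=\pi(A)=\nabla\bar F(x^*)$.
\begin{assumption}\label{a:stab}
The spectrum of $J$ lies in the open right half-plane.
\end{assumption}

\subsection{Noise Model}
\begin{assumption}\label{a:noise}
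The chain $\{\xi_k\}_{k\ge0}$ takes values in a standard Borel space $\mathcal S$ and has kernel $P$ with respect to a filtration for which $x_1$ is known at time $0$. It is $\psi$-irreducible and aperiodic. For some $V:\mathcal S\to[1,\infty)$, petite set $\mathcal C$, $\rho_V\in(0,1)$ and $b_V<\infty$,
\[
PV\le\rho_VV+b_V\one_{\mathcal C},\qquad \E V(\xi_0)<\infty.
\]
The variables $\zeta_k$ are i.i.d., centered, and independent of $x_1$ and the chain.
\end{assumption}
Let $g_k=F(x^*,\xi_k)+\zeta_k$. With expectations taken in stationarity, define
\[
\Gamma=\E_\pi[g_1g_1^\top]+\sum_{j\ge2}\E_\pi[g_jg_1^\top+g_1g_j^\top],\qquad
\bar\Sigma=J^{-1}\Gamma J^{-\top},
\]
and let $\Sigma$ solve $J\Sigma+\Sigma J^\top=\Gamma$. The bias vector is
\begin{equation}\label{eq:b}
b=J^{-1}\Bigl(\sum_{j\ge2}\E_\pi\bigl[(A(\xi_j)-J)g_1\bigr]-\tfrac12\nabla^2\bar F(x^*)[\Sigma]\Bigr),
\end{equation}
where $\nabla^2\bar F[\Sigma]=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j\bar F$.

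\subsection{Moment Bounds}
As in \cite{KS,ZX}, global behavior enters only through a moment bound.
\begin{assumption}[order $q$]\label{a:mom}
There is an index $k_0(q)$ such that
\[
B_q=\sup_{k\ge k_0(q)}\gamma_k^{-1/2}\|x_k-x^*\|_q<\infty,\qquad \E_\pi|g_1|^q<\infty.
\]
We set $M_q=q+k_0(q)+B_q+(\E_\pi|g_1|^q)^{1/q}$.
\end{assumption}

\section{Main Results}\label{sec:main}

\subsection{Gaussian Approximation without Linearization}
We treat the whole average as a function of independent variables. Let $\omega=(\omega_1,\dots,\omega_n)$ have independent coordinates, and let $\omega'$ be an independent copy. For $X=X(\omega)$, a superscript lists the coordinates that are replaced by their copies. Define
\[
\Delta_iX=X-X^i,\qquad \Delta_{ij}X=X-X^i-X^j+X^{ij}\quad(i\ne j),
\]
\[
\Lambda_r(X)=1+\max_j\Bigl(\|\Delta_jX\|_r+\sum_{i\ne j}\|\Delta_{ij}X\|_r\Bigr).
\]
We say that $X$ has \emph{range} $\ell$ if it is a sum of terms, each depending on at most $\ell$ consecutive coordinates.

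\begin{proposition}\label{prop:clt}
Let $T=T(\omega)\in\R^d$ have range $\ell\le n$, mean zero and covariance $nI$. For every $p\ge4$,
\[
\W_p\Bigl(\frac T{\sqrt n},\N(0,I)\Bigr)\le \frac{C_d\,p}{\sqrt n}
\Bigl(\Lambda_7(T)^7+\sqrt p\,(\ell/n)^{1/4}\Lambda_{3p}(T)^3\Bigr),
\]
where $C_d$ depends only on $d$.
\end{proposition}

The proof is in Appendix~\ref{app:clt}. The range appears only in the second term, so a long memory costs nothing to leading order. This suits SA. One observation moves about $1/\gamma_n$ iterates by about $\gamma_n$ each, so first differences of their sum are of order one. Each observation interacts with about $1/\gamma_n$ others, and apart from close neighbors each interaction has size about $\gamma_n$. Hence $\Lambda_r$ stays bounded as $n$ grows. Lemma~\ref{lem:diff} makes this precise.

\subsection{Finite-Sample Wasserstein-$p$ Bounds}
\begin{theorem}\label{thm:shape}
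Suppose Assumptions~\ref{a:step}, \ref{a:reg}(i), \ref{a:stab} and \ref{a:noise} hold and $\Gamma\succ0$. There are $\kappa$, depending only on $a$, and $C$, independent of $n$ and $p$, with the following property. If $p\ge4$ and Assumption~\ref{a:mom} holds at order $\kappa p$, then for all $n\ge n_p:=CM_{\kappa p}^{\kappa}$,
\[
\W_p\bigl(\bar y_n^w,\N(\E\bar y_n^w,\Cov\bar y_n^w)\bigr)\le\frac{Cp}{\sqrt n}.
\]
\end{theorem}

Orders $p<4$ are covered by $\W_p\le\W_4$. With more smoothness, the reference law becomes explicit.

\begin{theorem}\label{thm:explicit}
In the setting of Theorem~\ref{thm:shape}, suppose Assumption~\ref{a:reg}(ii) also holds. Then, for all $n\ge n_p$,
\[
\W_p\bigl(\bar y_n^w,\N(\beta_w\sqrt n\,\gamma_nb,\bar\Sigma)\bigr)
\le C\Bigl(\frac p{\sqrt n}+\sqrt p\,\varepsilon_n\Bigr),\qquad
\varepsilon_n=\frac1{n\gamma_n}+\sqrt n\,\gamma_n^2 .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. The distance between two translates of a law is the length of the translation. For the distance in \eqref{eq:KS}, Theorem~\ref{thm:explicit} therefore gives the two-sided estimate
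\[
\Bigl|\W_p\bigl(\bar y_n,\N(0,\bar\Sigma)\bigr)-\frac{\sqrt2\,(1-2^{a-1})}{1-a}\,|b|\sqrt n\,\gamma_n\Bigr|
\le C\Bigl(\frac p{\sqrt n}+\sqrt p\,\varepsilon_n\Bigr).
\]

\begin{remark}\label{rem:L}
The matrix $\Gamma$ may be singular if only a linear image is of interest. For any fixed matrix $L$ with $L\bar\Sigma L^\top\succ0$, both theorems hold for $L\bar y_n^w$, with $b$ and $\bar\Sigma$ replaced by $Lb$ and $L\bar\Sigma L^\top$. Appendix~\ref{app:main} covers this case.
\end{remark}

At $a=1/2$, both terms of $\varepsilon_n$ have order $n^{-1/2}$. To remove the bias within a single run, define
\[
w_\theta(t)=c_\theta\Bigl(\log\frac1\theta-\frac{2(1-\sqrt\theta)}{\sqrt t}\Bigr)\one_{(\theta,1]}(t),
\]
with $c_\theta$ chosen so that $\int w_\theta=1$. Direct integration gives
\begin{equation}\label{eq:wtheta}
\int_0^1 w_\theta(t)t^{-1/2}dt=0,\qquad
\Bigl(\int_0^1w_\theta^2\Bigr)^{-1}=1-\theta-\frac{4(1-\sqrt\theta)^2}{\log(1/\theta)}.
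\end{equation}
The last quantity exceeds $1/2$ at $\theta=1/2500$ and tends to $1$ as $\theta\to0$. For small $\theta$, the effective sample size is thus larger than that of \eqref{eq:pr}.

\begin{corollary}\label{cor:rootn}
Let $a=1/2$, and suppose the hypotheses of Theorem~\ref{thm:explicit} hold. Then
\begin{equation}\label{eq:rootn}
\W_p\bigl(Y_n,\N(0,\bar\Sigma)\bigr)\le\frac{Cp}{\sqrt n},\qquad n\ge n_p,
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] \emph{PR average.} $Y_n=\bar y_n-2(\sqrt2-1)\gamma_1b$. Here $b=0$ if $F$ is affine in $x$ and the observations are i.i.d.
\item[(ii)] \emph{Reweighted average.} $Y_n=\bar y_n^{w_\theta}$.
\item[(iii)] \emph{Extrapolated average.} $Y_n=\sqrt{\lceil n/2\rceil}\,(2\bar x_n-\bar x_n'-x^*)$, where $\bar x_n'$ comes from a second run with steps $2\gamma_k$ on the same data. In this case Assumption~\ref{a:mom} is imposed on the pair of runs.
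\end{enumerate}
\end{corollary}
\begin{proof}
Cases (i) and (ii) follow from Theorem~\ref{thm:explicit}, \eqref{eq:b} and \eqref{eq:wtheta}. In case (iii), the pair of runs is a recursion of the form \eqref{eq:sa} in $\R^{2d}$, with field $(F(x,\xi),2F(x',\xi))$ and additive noise $(\zeta_k,2\zeta_k)$. By \eqref{eq:b}, its bias vector is $(b,2b)$. All four blocks of its matrix $J^{-1}\Gamma J^{-\top}$ equal $\bar\Sigma$. Apply Remark~\ref{rem:L} with $L=(2I,-I)$.
\end{proof}

\subsection{Optimality in $n$ and $p$}
\begin{proposition}\label{prop:lower}
Let $d=1$, $F(x,\xi)=x-\xi$, $\zeta_k=0$, $x_1=0$, $a\in(0,1)$ and $\gamma_1\le1/2$. Let the $\xi_k$ be i.i.d.\ with finitely many values, mean $0$ and variance $1$. For every $p\ge2$,
\[
\liminf_{n\to\infty}\ \sqrt n\inf_{\nu\ \mathrm{Gaussian}}\W_p(\bar y_n^w,\nu)\ \ge\ \frac{|\lambda|\,(p-1)}{27},
\qquad \lambda=\E\xi_1^3\cdot\frac{\int w^3}{(\int w^2)^{3/2}} .
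\]
The extrapolated average satisfies the same bound as the PR average.
\end{proposition}
The proof is in Appendix~\ref{app:rest}. For the PR average, $\lambda=\sqrt2\,\E\xi_1^3$. Hence neither the power of $n$ nor the power of $p$ can be improved in Theorem~\ref{thm:shape} or in \eqref{eq:rootn}.

\subsection{From Wasserstein Bounds to Tail Probabilities}
Let $\mathcal G(\delta)=\E|\bar\Sigma^{1/2}Z|+|\bar\Sigma|^{1/2}\sqrt{2\log(1/\delta)}$. By Gaussian concentration, $|\bar\Sigma^{1/2}Z|\le\mathcal G(\delta)$ with probability at least $1-\delta$. The next result uses the coupling argument of \cite{FK,KS}.

\begin{corollary}\label{cor:tail}
Suppose $\log n\ge4$ and $\W_p(Y_n,\N(0,\bar\Sigma))\le Cp/\sqrt n$ for $4\le p\le n^c$.
\begin{enumerate}
\item[(i)] If $\delta\in(0,1)$ and $\log(n/\delta)\le n^c$, then with probability at least $1-\delta$,
\[
|Y_n|\le\mathcal G(\delta)+\frac{C\log(n/\delta)}{\sqrt n}.
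\]
\item[(ii)] If $u^\top\bar\Sigma u=1$, $t\ge0$ and $t^2+\log n\le\min\{n^c,\sqrt n/(1+t)\}$, then
\[
\Bigl|\frac{\Prob(u^\top Y_n>t)}{\Prob(Z_1>t)}-1\Bigr|\le\frac{C(1+t)(t^2+\log n)}{\sqrt n}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Under an optimal coupling, Markov's inequality gives $|Y_n-\bar\Sigma^{1/2}Z|\le Cp/\sqrt n$ outside an event of probability $e^{-p}$. For (i), take $p=\log(n/\delta)$ and use $\mathcal G(\delta-\delta/n)\le\mathcal G(\delta)+C/\sqrt n$. For (ii), take $p=t^2+\log n$, so that $e^{-p}\le C\Prob(Z_1>t)/n$. The derivative of $\log\Prob(Z_1>t)$ is bounded by $C(1+|t|)$ in absolute value. Moving $t$ by $Cp/\sqrt n$ therefore changes the Gaussian tail by a factor $1+\mathcal O((1+t)p/\sqrt n)$.
\end{proof}

\section{Applications}\label{sec:app}
In this section Assumptions~\ref{a:step} and \ref{a:stab} hold, $\zeta_k=0$, $\Gamma\succ0$, and $x_1$ has moments of all orders.

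\subsection{Nonlinear and Linear Recursions with Markovian Noise}
\begin{assNM}
The chain is irreducible and aperiodic on a finite set. Each $F(\cdot,\xi)$ is globally Lipschitz and is $C^4$ near $x^*$. The equation $\dot x=-\bar F(x)$ is globally exponentially stable at $x^*$.
\end{assNM}
Apart from local smoothness, these conditions hold in the setting of \cite[Section~4.1]{KS}. They cover ridge-regularized logistic regression driven by a finite-state sampler, which is the example given there.

\begin{assLM}
Assumption~\ref{a:noise} holds, $F(\cdot,\xi)$ is affine, and $A$ and $F(x^*,\cdot)$ are bounded.
\end{assLM}
This covers TD learning with bounded features and rewards. Unlike \cite[Section~4.3]{KS}, it does not require bounded solutions of Poisson equations.

\subsection{Moment and High Probability Bounds}
\begin{proposition}\label{prop:mom}
Under Assumption NM or LM, Assumption~\ref{a:mom} holds at every order $q\ge2$, with $M_q\le C(q+\|x_1\|_{4q})^{K}$ for some $K=K(a)$.
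\end{proposition}
The proof is in Appendix~\ref{app:rest}. Both settings satisfy Assumptions~\ref{a:reg} and \ref{a:noise}. If $x_1$ is bounded, $n_p$ grows at most polynomially in $p$. We obtain the following.

\begin{corollary}
Under Assumption NM or LM, Theorems~\ref{thm:shape} and \ref{thm:explicit} hold for every $p\ge1$ and all large $n$. So does Corollary~\ref{cor:rootn} when $a=1/2$. If $x_1$ is bounded, these bounds hold simultaneously for all $n\ge C$ and $1\le p\le n^c$, and the three outputs of Corollary~\ref{cor:rootn} satisfy the conclusions of Corollary~\ref{cor:tail}.
\end{corollary}

\section{Conclusion}
For locally smooth updates, the rate $n^{-1/4}$ for averaged SA comes from the mean and covariance alone. The remaining distance to a Gaussian law is at most of order $p/\sqrt n$ for every step-size exponent, and simple modifications of the average attain this order against the classical limit. We have not optimized the moment order $\kappa p$ or the range $p\le n^c$, and we have not tracked the dependence on the dimension. We do not know whether Theorem~\ref{thm:shape} holds when only the mean field has a Lipschitz Jacobian.

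\appendix

\section{Proof of Proposition~\ref{prop:clt}}\label{app:clt}

\subsection{Martingale $L_p$ Bounds}
Let $d_j$ be martingale differences in a Euclidean space, with filtration $\mathcal F_j$, and let $r\ge2$. By \cite[Proposition~2.1 and Theorem~4.1]{Pin}, with a universal constant $C$,
\begin{align}
\Bigl\|\sum d_j\Bigr\|_r^2&\le(r-1)\sum\|d_j\|_r^2,\label{eq:mz}\\
\Bigl\|\sum d_j\Bigr\|_r&\le C\sqrt r\,\Bigl\|\sum\E[|d_j|^2\mid\mathcal F_{j-1}]\Bigr\|_{r/2}^{1/2}+Cr\bigl\|\max_j|d_j|\bigr\|_r.\label{eq:br}
\end{align}
For $\mathcal F_j=\sigma(\omega_1,\dots,\omega_j)$, the Doob martingale of $X(\omega)$ has differences $\E[\Delta_jX\mid\mathcal F_j]$. Hence
\begin{equation}\label{eq:es}
\|X-\E X\|_r^2\le r\sum_j\|\Delta_jX\|_r^2,\qquad
|\Cov(X,Y)|\le\sum_j\|\Delta_jX\|_2\|\Delta_jY\|_2 .
\end{equation}

\begin{lemma}\label{lem:ros}
Let $H$ have range $2\ell$, where $1\le\ell\le n$, and put $h_r=\max_j\|\Delta_jH\|_r$. For $p\ge4$,
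\[
\|H-\E H\|_p\le C\sqrt{pn}\,\bigl(h_2+\sqrt p\,(\ell/n)^{1/4}h_p\bigr).
\]
\end{lemma}
\begin{proof}
Let $d_j=\E[\Delta_jH\mid\mathcal F_j]$ and $v_j=\E[|d_j|^2\mid\mathcal F_{j-1}]$. The variable $v_j$ depends only on the coordinates in $(j-2\ell,j)$. Thus the $v_j$ in each residue class modulo $2\ell$ are independent. Applying \eqref{eq:mz} to the centered sum over each class gives
\[
\Bigl\|\sum v_j\Bigr\|_{p/2}\le nh_2^2+C\sqrt{pn\ell}\,h_p^2 .
\]
Also $\|\max_j|d_j|\|_p\le n^{1/4}h_p$. Substitute both bounds in \eqref{eq:br}.
\end{proof}

\subsection{The Score Estimate}
Write $\Lambda_r=\Lambda_r(T)$, and let $\Lambda$ be the expression in parentheses in Proposition~\ref{prop:clt}. We may assume it is finite. Constants in this subsection depend only on $d$, and $Z$ is independent of $(\omega,\omega')$.

\paragraph{Step 1: transport.}
For $W\in L_p$ and $W_t=e^{-t}W+\sqrt{1-e^{-2t}}Z$, it is known that
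\[
\W_p(W,Z)\le\int_0^\infty\Bigl\|\E\Bigl[e^{-t}W-\frac{e^{-2t}}{\sqrt{1-e^{-2t}}}Z\Bigm|W_t\Bigr]\Bigr\|_p\,dt;
\]
see \cite{OV,LNP,Bonis} and, in this generality, \cite[Eq.~(6.13) and Section~8.2]{FK}. Take $W=T/\sqrt n$ and substitute $e^{-2t}=n/(n+s^2)$. This gives
\begin{equation}\label{eq:transport}
\W_p(T/\sqrt n,Z)\le\int_0^\infty\frac{s\,\mathcal I(s)}{(n+s^2)^{3/2}}\,ds,\qquad
\mathcal I(s)=\bigl\|\E[T-nZ/s\mid T+sZ]\bigr\|_p .
\end{equation}

\paragraph{Step 2: an exact identity.}
Let $D_i=\Delta_iT$ and $G_i=\E[D_i\mid\omega_1,\dots,\omega_i,\omega_i']$. Then $\sum_i\E[G_i\mid\omega]=T$. Exchanging $\omega_i$ and $\omega_i'$ changes the signs of $D_i$ and $G_i$. Consequently
\begin{equation}\label{eq:GD}
\E[G_i|D_i|^2]=0,\qquad \sum_i\E[G_iD_i^\top]=2\sum_i\E[G_iT^\top]=2nI.
\end{equation}
Fix $s>0$ and define
\[
\psi_z(v)=\tanh\Bigl(\frac{v\cdot z}{2s}+\frac{|v|^2}{4s^2}\Bigr),\qquad H_z=\sum_iG_i\psi_z(D_i).
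\]
Consider the map that exchanges $\omega_i$ with $\omega_i'$ and sends $z$ to $z'=z+D_i/s$. It is an involution, and it preserves the product of the law of $(\omega,\omega')$ with Lebesgue measure. It fixes $T+sz$ and changes the sign of $G_i$. If $\phi$ is the standard Gaussian density, then
\[
\phi(z)\bigl(1-\psi_z(D_i)\bigr)=\frac{2\phi(z)\phi(z')}{\phi(z)+\phi(z')},
\]
and the map fixes this quantity too. It follows that $\E[G_i(1-\psi_Z(D_i))\mid T+sZ]=0$. Summing over $i$ yields
\begin{equation}\label{eq:identity}
\E[T\mid T+sZ]=\E[H_Z\mid T+sZ],\qquad\text{so}\qquad \mathcal I(s)\le\|H_Z-nZ/s\|_p .
\end{equation}

\paragraph{Step 3: mean and fluctuation of $H_z$.}
Let $s\ge1$ and $\lambda_z=(1+|z|)/s$. The argument of $\tanh$ is at most $\lambda_z(1+|v|)^2$ in absolute value. From $|\tanh u-u|\le|u|^3/3$ and \eqref{eq:GD},
\begin{equation}\label{eq:Hmean}
|\E H_z-nz/s|\le n\lambda_z^3\Lambda_7^7 .
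\end{equation}
As a function of the independent pairs $(\omega_j,\omega_j')$, the vector $H_z$ has range $2\ell$. Resampling pair $j\ne i$ changes $D_i$ by a variable distributed as $\Delta_{ij}T$. It changes $G_i$ by a conditional expectation of that variable. Moreover,
\[
|\psi_z(v)|\le\lambda_z(1+|v|)^2,\qquad |\psi_z(v)-\psi_z(v')|\le\lambda_z(1+|v|+|v'|)|v-v'|.
\]
By H\"older's inequality, resampling pair $j$ changes the $i$th term of $H_z$ by at most $C\lambda_z\Lambda_{3r}^2\|\Delta_{ij}T\|_{3r}$ in $L_r$ when $i\ne j$. It changes the $j$th term by at most $2\lambda_z\Lambda_{3r}^3$. The total is at most $C\lambda_z\Lambda_{3r}^3$, so Lemma~\ref{lem:ros} gives
\begin{equation}\label{eq:Hfluct}
\|H_z-\E H_z\|_p\le C\lambda_z\sqrt{pn}\,\Lambda .
\end{equation}

\paragraph{Step 4: integration.}
Since $\|1+|Z|\|_{3p}\le C\sqrt p$, equations \eqref{eq:identity}--\eqref{eq:Hfluct} give
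\[
s\,\mathcal I(s)\le C\Lambda\bigl(p\sqrt n+np^{3/2}s^{-2}\bigr),\qquad s\ge\sqrt p.
\]
By \eqref{eq:es}, $\|T\|_p\le\sqrt{pn}\,\Lambda_p\le n\Lambda$. Hence, for $s\le\sqrt p$,
\[
s\,\mathcal I(s)\le s\|T\|_p+n\|Z\|_p\le Cn\sqrt p\,\Lambda.
\]
Insert these bounds in \eqref{eq:transport}. Use $\int_0^\infty(n+s^2)^{-3/2}ds=1/n$ for the term $p\sqrt n$, and $(n+s^2)^{-3/2}\le n^{-3/2}$ for the other two. Each contributes at most $C\Lambda p/\sqrt n$. \qed

\section{Coupling and Stability}\label{app:chain}
From now on we translate $x^*$ to $0$. We also absorb $\zeta_k$ into the state and into $F$; the enlarged chain satisfies Assumption~\ref{a:noise} with the same $V$. Write $g(\xi)=F(0,\xi)$, so that $\pi(g)=0$. The symbol $\{\eta_k\}$ denotes a stationary chain with kernel $P$.

\subsection{Coupling of the Chain}
The next lemma combines the splitting construction with the contraction argument of \cite{HM}.

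\begin{lemma}\label{lem:couple}
For some integer $m$, the chain can be generated $m$ steps at a time, each block being a measurable function of the preceding state and a fresh uniform variable, so that the following holds. Two chains that use the same uniform variables, with initial states $(\xi_0,\xi_0')$ independent of those variables, coincide from a time $\tau$ onward, where
\[
\Prob(\tau>k)\le Ce^{-ck}\,\E[V(\xi_0)+V(\xi_0')].
\]
\end{lemma}
\begin{proof}
Let $b'=b_V/(1-\rho_V)$, so that $P^mV\le\rho_V^mV+b'$ and $\pi(V)\le b'$. The set $\{V\le8b'\}$ is small \cite[Lemma~15.2.2 and Theorem~5.5.7]{MT}. Choose $m$ with $\rho_V^m\le1/4$ such that $P^m(\xi,\cdot)\ge\alpha\nu$ on this set, for some $\alpha\in(0,1)$ and some probability measure $\nu$.

Split each uniform variable into three. The first tosses a coin with success probability $\alpha$. The second generates the endpoint of the block. On the small set, it samples from $\nu$ after a success, without using the current state, and from the residual kernel after a failure. Off the small set, it samples from $P^m$. The third generates the interior of the block from its conditional law given both ends.

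For two states, put $\bar V=V(\xi)+V(\xi')$, $\beta=\alpha/(4b')$ and $\mathsf d=\one_{\xi\ne\xi'}(1+\beta\bar V)$. Equal states stay equal. From unequal states, the expected value of $\mathsf d$ after one block is at most
\[
1-\alpha\one_{\bar V\le8b'}+\beta(\bar V/4+2b').
\]
If $\bar V\le8b'$, this is at most $(1-\alpha/2)\mathsf d$. Otherwise it is at most $1+\beta\bar V/2\le\frac{1+\alpha}{1+2\alpha}\mathsf d$. Iterating proves the claim.
\end{proof}

Apply the lemma to two independent stationary initial states. Jensen's and H\"older's inequalities give, for $r\ge2$,
\[
\|P^j\varphi-\pi(\varphi)\|_{L_r(\pi)}\le Ce^{-cj/r}\|\varphi\|_{L_{2r}(\pi)}.
\]
Thus, for $\varphi\in L_{2r}(\pi)$, the series $\hat\varphi=\sum_{j\ge0}(P^j\varphi-\pi(\varphi))$ converges in $L_r(\pi)$ and solves $\hat\varphi-P\hat\varphi=\varphi-\pi(\varphi)$. If $\pi(\varphi)=0$, extend $\eta$ to negative times and write
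\[
\varphi(\eta_k)=\sum_{j\ge0}\bigl(P^j\varphi(\eta_{k-j})-P^{j+1}\varphi(\eta_{k-j-1})\bigr).
\]
For each $j$ the summands are martingale differences in $k$. By \eqref{eq:mz}, for deterministic scalars $c_k$,
\begin{equation}\label{eq:linear}
\Bigl\|\sum_kc_k\varphi(\eta_k)\Bigr\|_r\le Cr^{3/2}\|\varphi\|_{L_{2r}(\pi)}\Bigl(\sum_kc_k^2\Bigr)^{1/2}.
\end{equation}

\subsection{A Pathwise Stability Bound}
We use the following theorem of Dedecker and Gou\"ezel \cite[Theorem~2]{DG} for stationary geometrically ergodic chains. Suppose a function $K$ of finitely many $\eta_k$ changes by at most $L_k$ when $\eta_k$ alone is changed. Then, with $c$ depending only on the chain,
\begin{equation}\label{eq:DG}
\Prob(|K-\E K|>t)\le2\exp\Bigl(-ct^2\big/\sum L_k^2\Bigr),\qquad t>0.
\end{equation}

\begin{lemma}\label{lem:stab}
Let $B$ be a bounded measurable matrix function on $\mathcal S$, and let $\Psi$ be Lipschitz with $\Psi(0)=0$. Suppose $\dot v=-\pi(B)\Psi(v)$ is globally exponentially stable at $0$. There are $\epsilon_0>0$ and nonnegative functions $\Pi_{s,t}$ of $(\xi_s,\dots,\xi_{t-1})$, for $1\le s\le t$, with the following properties. Every sequence with
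\begin{equation}\label{eq:pert}
|v_{k+1}-v_k+\gamma_kB(\xi_k)\Psi(v_k)|\le\epsilon_0\gamma_k|v_k|+e_k,\qquad e_k\ge0,\quad s\le k<t,
\end{equation}
satisfies $|v_t|\le\Pi_{s,t}|v_s|+\sum_{k=s}^{t-1}\Pi_{k+1,t}e_k$. For every $r\ge1$,
\begin{equation}\label{eq:Pi}
\|\Pi_{s,t}\|_r\le C\exp\Bigl(-c\sum_{k=s}^{t-1}\gamma_k+Cr\sum_{k=s}^{t-1}\gamma_k^2\Bigr).
\end{equation}
The same statements hold with $\eta$ in place of $\xi$.
\end{lemma}
\begin{proof}
Let the flow satisfy $|\Phi_t(v)|\le Ce^{-2\rho t}|v|$, and put $U(v)=\sup_{t\ge0}e^{\rho t}|\Phi_t(v)|$. The supremum may be restricted to a bounded interval independent of $v$, so $U$ is Lipschitz. Also $|v|\le U(v)\le C|v|$ and $U(\Phi_t(v))\le e^{-\rho t}U(v)$.

Consider a block $I=[k_1,k_2)$ of at most $N$ steps, with $N$ to be chosen. Put
\[
\gamma_I=\sum_I\gamma_k,\qquad e_I=\sum_Ie_k,\qquad K_I=\Bigl|\sum_I\gamma_k\bigl(B(\xi_k)-\pi(B)\bigr)\Bigr|.
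\]
For $\epsilon_0\le1$, the discrete Gr\"onwall inequality gives $|v_k-v_{k_1}|\le C_N(\gamma_I|v_{k_1}|+e_I)$ on $[k_1,k_2]$. Sum \eqref{eq:pert} over $I$, replace $v_k$ by $v_{k_1}$, and compare with one Euler step of the flow. This gives
\[
|v_{k_2}-\Phi_{\gamma_I}(v_{k_1})|\le(\epsilon_0\gamma_I+CK_I+C_N\gamma_I^2)|v_{k_1}|+C_Ne_I .
\]
Hence, for a small $\epsilon_0$ and a constant $C_0$, both independent of $N$,
\[
U(v_{k_2})\le e^{\Theta_I}U(v_{k_1})+C_Ne_I,\qquad \Theta_I=-\rho\gamma_I/2+C_0K_I+C_N\gamma_I^2 .
\]
Define $\Pi_{s,t}=C_N'\exp\sum_I\Theta_I$, where $I$ runs over the blocks $[t-jN,t-(j-1)N)$ contained in $[s,t)$. For large $C_N'$, iteration gives the pathwise bound. The incomplete block at the left end costs only a constant factor.

Suppose first that the chain is stationary. If a full block starts at $k_1\ge N$, then \eqref{eq:linear} gives $\E K_I\le C\gamma_I/\sqrt N$. Fix $N$ so that $C_0\E K_I\le\rho\gamma_I/4$. At most one block starts before $N$, and it contributes a constant. The variable $K=\sum_IK_I$ satisfies \eqref{eq:DG} with $L_k=C\gamma_k$. Therefore $\E e^{u(K-\E K)}\le C\exp(Cu^2\sum\gamma_k^2)$ for $u>0$. Taking $u=C_0r$ and using $\gamma_I^2\le N\sum_I\gamma_k^2$ proves \eqref{eq:Pi}.

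For the given initial law, couple $\xi$ with $\eta$ by Lemma~\ref{lem:couple}. The two values of $K$ differ by at most
\[
C\sum_{s\le k<t}\gamma_k\one_{k<\tau}\le \frac{c'\tau}{r}+\frac{Cr}{c'}\sum_{s\le k<t}\gamma_k^2
\]
for any $c'>0$. Choose $c'$ with $\E e^{2C_0c'\tau}<\infty$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Proofs of Theorems~\ref{thm:shape} and \ref{thm:explicit}}\label{app:main}
Put $\gamma=\gamma_n$ and $n_1=\lceil\theta n/2\rceil$, so that $\gamma\le\gamma_k\le C\gamma$ on $[n_1,n]$. We write $\Pol_r$ for any bound of the form $C(r+\|g\|_{L_{Kr}(\pi)})^K$ with an absolute constant $K$. Finitely many such bounds occur, always with $r$ at most an absolute multiple of $p$. When $r$ is an absolute constant, $\Pol_r\le C$.

Let $\delta_0=\min\{a,1-a\}/40$. Choose $\kappa\ge10/a$, and then the constant in $n_p$, so large that $n\ge n_p$ implies
\begin{equation}\label{eq:large}
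n_1\ge k_0(\kappa p),\qquad \max\{p,\ B_{\kappa p},\ \Pol_r\}\le n^{\delta_0}
\end{equation}
for all these bounds. This is possible because each of them is at most $CM_{\kappa p}^K$. In particular, we may assume that $r\gamma$ is below any prescribed constant.

\subsection{A Localized Recursion}
Let $\epsilon_0$ be given by Lemma~\ref{lem:stab} for $B=A$ and $\Psi(v)=v$. Let $\chi$ be smooth, equal to $1$ on the unit ball, and supported in the ball of radius $2$. Define
\[
h(x,\xi)=\chi(x/\varrho)\bigl(F(x,\xi)-g(\xi)-A(\xi)x\bigr),\qquad f(x,\xi)=g(\xi)+A(\xi)x+h(x,\xi).
\]
By Assumption~\ref{a:reg}(i), we can fix $\varrho>0$ so that, globally and uniformly in $\xi$, the Jacobian $\nabla h$ is Lipschitz and
\[
|\nabla h(x,\xi)|\le\min\{\epsilon_0,C|x|\},\qquad |h(x,\xi)|\le\min\{\epsilon_0|x|,C|x|^2\}.
\]
Also $f=F$ for $|x|\le\varrho$. The localized recursion and its weighted sum are
\[
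X_{n_1}=0,\qquad X_{k+1}=X_k-\gamma_kf(X_k,\eta_k),\qquad \widetilde T=\sum_{k\le n}w_kX_k .
\]
They do not depend on $p$. Suppose a random sequence $v$ satisfies \eqref{eq:pert} along $\eta$ with this $B$ and $\Psi$, and $v_s=0$. Lemma~\ref{lem:stab} and H\"older's inequality give
\begin{equation}\label{eq:conv}
\|v_t\|_r\le C\sum_{k=s}^{t-1}e^{-c\gamma(t-k)}\|e_k\|_{2r},\qquad n_1\le s\le t\le n+1 .
\end{equation}

To study the law of $\widetilde T$, generate $(\eta_k)_{k\ge n_1}$ as in Lemma~\ref{lem:couple}. Let $\omega_{n_1}=\eta_{n_1}$. If a block begins at time $k$, let $\omega_k$ be its uniform variable. All other $\omega_k$ are constants. Then $\eta_k$ and $X_{k+1}$ are functions of $\omega_1,\dots,\omega_k$. After a resampled block both chains have marginal law $\pi$ and use the same uniform variables, so
\begin{equation}\label{eq:coal}
\Prob(\eta_k\ne\eta_k^i)\le Ce^{-c(k-i)},\qquad k\ge i.
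\end{equation}

\begin{lemma}\label{lem:diff}
For $n_1\le k\le n+1$ and $n_1\le i<j\le n$,
\begin{gather*}
\|X_k\|_r\le\Pol_r\sqrt\gamma,\qquad
\|\Delta_iX_k\|_r\le\Pol_r\,\gamma\,e^{-c\gamma(k-i)}\one_{k>i},\\
\sum_{k\le n}\|\Delta_{ij}X_k\|_r\le\Pol_r\bigl(\gamma e^{-c\gamma(j-i)}+e^{-c(j-i)/r}\bigr).
\end{gather*}
\end{lemma}
\begin{proof}
Let $u_{n_1}=0$ and $u_{k+1}=e^{-\gamma_k}u_k-\gamma_kg(\eta_k)$. By \eqref{eq:linear}, $\|u_k\|_{2r}\le\Pol_r\sqrt\gamma$. The difference $X-u$ satisfies \eqref{eq:pert} with $e_k=C\gamma|u_k|$. So \eqref{eq:conv} proves the first bound.

Next, $\Delta_iX_k=0$ for $k\le i$, and
\begin{equation}\label{eq:first}
\Delta_iX_{k+1}=(I-\gamma_kA_k)\Delta_iX_k-\gamma_k\mathcal E_k,
\end{equation}
where
\[
A_k=\int_0^1\nabla f(X_k^i+t\Delta_iX_k,\eta_k)\,dt,\qquad
\mathcal E_k=f(X_k^i,\eta_k)-f(X_k^i,\eta_k^i).
\]
We have $|A_k-A(\eta_k)|\le\epsilon_0$. The term $\mathcal E_k$ vanishes when $\eta_k=\eta_k^i$, and it is always bounded by $|g(\eta_k)|+|g(\eta_k^i)|+C|X_k^i|$. By \eqref{eq:coal},
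\[
\|\mathcal E_k\|_{2r}\le\Pol_re^{-c(k-i)/r}.
\]
Since $r\gamma$ is small, \eqref{eq:conv} gives the second bound.

Finally, $\Delta_{ij}X_k=0$ for $k\le j$. Applying $\Delta_j$ to \eqref{eq:first} gives
\[
\Delta_{ij}X_{k+1}=(I-\gamma_kA_k)\Delta_{ij}X_k-\gamma_k(A_k-A_k^j)(\Delta_iX_k)^j-\gamma_k(\mathcal E_k-\mathcal E_k^j).
\]
Because $\nabla f$ is bounded and Lipschitz,
\[
|A_k-A_k^j|\le C\bigl(|X_k-X_k^j|+|X_k^i-X_k^{ij}|+\one_{\eta_k\ne\eta_k^j}\bigr).
\]
The second bound and \eqref{eq:coal} therefore give $\sum_{k\ge j}\|A_k-A_k^j\|_{4r}\le\Pol_r$. For $k\ge j$ we also have $\|(\Delta_iX_k)^j\|_{4r}\le\Pol_r\gamma e^{-c\gamma(j-i)}$. Hence $\Delta_{ij}X$ satisfies \eqref{eq:pert} with
\[
\sum_{k\ge j}\|e_k\|_{2r}\le\Pol_r\,\gamma\bigl(\gamma e^{-c\gamma(j-i)}+e^{-c(j-i)/r}\bigr).
\]
Summing \eqref{eq:conv} over $t$ multiplies this by at most $C/\gamma$, which proves the third bound.
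\end{proof}

\begin{lemma}\label{lem:local}
The sum $T=\sum_{k\le n}w_kx_k$ can be coupled with $\widetilde T$ so that $\|T-\widetilde T\|_p\le C$.
\end{lemma}
\begin{proof}
Couple $\xi$ and $\eta$ from time $0$ by Lemma~\ref{lem:couple}. Let $\Omega$ be the event that $\xi_k=\eta_k$ and $|x_k|\le\varrho$ for all $k\in[n_1,n]$. With $q=\kappa p$, Markov's inequality and \eqref{eq:large} give
\[
\Prob(\Omega^c)\le Ce^{-cn}+n(CB_q\sqrt\gamma)^q\le Ce^{-cn}+n^{1-aq/4}\le n^{-2p}.
\]
Thus $\|(x_k-X_k)\one_{\Omega^c}\|_p\le(\|x_k\|_{2p}+\|X_k\|_{2p})/n\le C/n$.

On $\Omega$, the difference $x-X$ satisfies \eqref{eq:pert} with $e_k=0$, so $|x_k-X_k|\le\varrho\,\Pi_{n_1,k}$. For $k>\theta n$, the $L_p$ norm of the right side is at most $Ce^{-cn\gamma}\le C/n$. Sum over $k$.
\end{proof}

The last ingredient is proved in Appendix~\ref{app:mean}.
\begin{lemma}\label{lem:mean}
Under Assumption~\ref{a:reg}(i), $\sigma_n^{-2}\Cov\widetilde T\to\bar\Sigma$. Under Assumption~\ref{a:reg}(ii),
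\[
\Bigl|\E\widetilde T-b\sum_{k\le n}w_k\gamma_k\Bigr|\le C(1+n\gamma^2),\qquad
|\Cov\widetilde T-\sigma_n^2\bar\Sigma|\le Cn\varepsilon_n .
\]
\end{lemma}

\subsection{Completion of the Proofs}
We compare Gaussian laws using the inequality
\begin{equation}\label{eq:gauss}
\W_p\bigl(\N(\mu,S),\N(\mu',S')\bigr)\le|\mu-\mu'|+C\sqrt p\,\frac{|S-S'|}{\lambda_{\min}(S')^{1/2}}.
\end{equation}
It follows by using the same $Z$ for both laws, together with $|S^{1/2}-S'^{1/2}|\le|S-S'|/\lambda_{\min}(S')^{1/2}$.

Let $\ell=\lceil\sqrt{n/\gamma}\rceil$ and
\[
T^\circ=\sum_{k\le n}w_k\E[X_k\mid\omega_{k-\ell},\dots,\omega_{k-1}].
\]
This vector has range $\ell$. Resampling the omitted coordinates one at a time, we obtain from Lemma~\ref{lem:diff} and \eqref{eq:large} that
\[
\|\widetilde T-T^\circ\|_p\le C\sum_k\sum_{i<k-\ell}\|\Delta_iX_k\|_p\le n\Pol_pe^{-c\gamma\ell}\le C .
\]
Conditioning on a set of coordinates does not increase the norms of first or second differences. Summing the bounds of Lemma~\ref{lem:diff} therefore gives $\Lambda_r(T^\circ)\le\Pol_r$.

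By Lemmas~\ref{lem:local} and \ref{lem:mean}, the vectors $T$, $\widetilde T$ and $T^\circ$ have standard deviations $\mathcal O(\sqrt n)$. Their means differ by $\mathcal O(1)$ and their covariances by $\mathcal O(\sqrt n)$. Since $\bar\Sigma\succ0$, all eigenvalues of these covariances lie in $[cn,Cn]$.

Apply Proposition~\ref{prop:clt} to $\sqrt n\,(\Cov T^\circ)^{-1/2}(T^\circ-\E T^\circ)$. The factor in parentheses there is at most
\[
C+Cn^{7\delta_0/2}\,n^{-(1-a)/8}\le C .
\]
Undoing the normalization gives $\W_p(T^\circ,\N(\E T^\circ,\Cov T^\circ))\le Cp$. By the triangle inequality and \eqref{eq:gauss},
\[
\W_p\bigl(T,\N(\E T,\Cov T)\bigr)\le Cp .
\]
Since $\bar y_n^w=T/\sigma_n$ and $\sigma_n\ge c\sqrt n$, this proves Theorem~\ref{thm:shape}.

For Theorem~\ref{thm:explicit}, bounded variation of $w$ gives
\[
\sigma_n^2=n\int w^2+\mathcal O(1),\qquad \sum_kw_k\gamma_k=n\gamma\int w(t)t^{-a}dt+\mathcal O(\gamma).
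\]
Considering separately $\gamma\le n^{-1/2}$ and $\gamma>n^{-1/2}$ shows that $\varepsilon_n\ge n^{-1/2}$. Lemma~\ref{lem:mean} now yields
\[
|\E\bar y_n^w-\beta_w\sqrt n\,\gamma b|+|\Cov\bar y_n^w-\bar\Sigma|\le C\varepsilon_n ,
\]
and \eqref{eq:gauss} finishes the proof.

Positivity of $\Gamma$ was used only for the eigenvalue bounds in this subsection. Repeating it with $LT$, $L\widetilde T$ and $LT^\circ$ proves Remark~\ref{rem:L}. \qed

\section{Proof of Lemma~\ref{lem:mean}}\label{app:mean}
Sums in this appendix run over $\theta n<k\le n$, and $f_k=f(X_k,\eta_k)=(X_k-X_{k+1})/\gamma_k$. The letter $\varphi$ ranges over a finite list of functions. They are built from $g$ and the derivatives of $F$ at $0$ by a bounded number of products, conditional expectations and Poisson solutions. Only moments up to an absolute order are therefore needed, and these are finite for large $\kappa$. For those orders, Lemma~\ref{lem:diff} gives $\|X_k\|_r\le C\sqrt\gamma$ and $\|f_k\|_r\le C$. For random variables, $\mathcal O(\cdot)$ refers to the $L_2$ norm.

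Write $Y_k\approx Y_k'$ if $\|\sum w_k(Y_k-Y_k')\|_2\le C(1+n\gamma^2)$. Three kinds of terms are $\approx0$:
\begin{enumerate}
\item[(a)] terms of size $\mathcal O(\gamma^2)$;
\item[(b)] martingale differences of size $\mathcal O(\gamma)$, because $\sqrt n\gamma\le1+n\gamma^2$;
\item[(c)] terms $\gamma_k^j(Y_k-Y_{k+1})$ with $j\in\{-1,0,1\}$ and $Y_k=\mathcal O(\gamma^{-j})$.
\end{enumerate}
In case (c) the weighted sum is even $\mathcal O(1)$. This follows from summation by parts, since $w_k\gamma_k^j$ has total variation at most $C\gamma^j$.

Let $\md_{k+1}[\varphi]=\hat\varphi(\eta_{k+1})-P\hat\varphi(\eta_k)$. For any polynomial $Q$,
\begin{equation}\label{eq:poisson}
\begin{aligned}
(\varphi(\eta_k)-\pi(\varphi))Q(X_k)={}&\bigl[\hat\varphi(\eta_k)Q(X_k)-\hat\varphi(\eta_{k+1})Q(X_{k+1})\bigr]+\md_{k+1}[\varphi]Q(X_{k+1})\\
&+P\hat\varphi(\eta_k)\bigl(Q(X_{k+1})-Q(X_k)\bigr).
\end{aligned}
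\end{equation}
The middle term is a martingale difference, because $X_{k+1}$ is determined by the chain up to time $k$. Also $\Cov\md_{k+1}[g]=\Gamma$.

\subsection{First-Order Expansion}
Start from $JX_k=f_k-g(\eta_k)-(A(\eta_k)-J)X_k-h(X_k,\eta_k)$. Applying \eqref{eq:poisson} to the second and third terms gives
\begin{equation}\label{eq:exp1}
J\widetilde T=E_n-\sum w_k\md_{k+1}[g]-\sum w_k\md_{k+1}[A]X_{k+1}+\sum w_kR_k+\mathcal O(1),
\end{equation}
where
\[
E_n=\sum w_kf_k,\qquad R_k=\gamma_kP\hat A(\eta_k)f_k-h(X_k,\eta_k).
\]
By summation by parts, $E_n$ is a linear combination of the $X_k$, $k\le n+1$, whose coefficients have absolute sum at most $C/\gamma$. In particular $E_n=\mathcal O(\gamma^{-1/2})$. The martingale containing $\md[A]$ is $\mathcal O(\sqrt{n\gamma})$. The bounds on $h$, Lemma~\ref{lem:diff} and \eqref{eq:coal} give
\[
\|\Delta_iR_k\|_2\le C\bigl(\gamma^{3/2}e^{-c\gamma(k-i)}+\gamma e^{-c(k-i)}\bigr)\one_{k\ge i}.
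\]
The sum of these bounds over $k$ is at most $C\sqrt\gamma$. By \eqref{eq:es}, $\sum w_kR_k$ has standard deviation $\mathcal O(\sqrt{n\gamma})$.

Thus $\sum w_k\md_{k+1}[g]$ has covariance $\sigma_n^2\Gamma$, and every other term on the right of \eqref{eq:exp1} has standard deviation $o(\sqrt n)$. This proves the first assertion.

\subsection{Higher-Order Expansion}
Now let Assumption~\ref{a:reg}(ii) hold. Then $h(x,\xi)$ differs from the sum of its quadratic and cubic Taylor terms by at most $C|x|^4$, for all $x$ and $\xi$. If $j\ge0$ and $Q$ is homogeneous of degree $l$, call $2j+l$ the \emph{grade} of $\gamma_k^jQ(X_k)$.

\paragraph{Averaging of coefficients.}
We claim that, in grades $2$ and $3$,
\begin{equation}\label{eq:avg}
\gamma_k^j\varphi(\eta_k)Q(X_k)\approx\gamma_k^j\pi(\varphi)Q(X_k),
\qquad\text{and that}\qquad \gamma_k\varphi(\eta_k)X_k\approx0 .
\end{equation}
Multiply \eqref{eq:poisson} by $\gamma_k^j$. The first two terms on the right are $\approx0$ by (c) and (b). The last term vanishes if $Q$ is constant, and it is $\mathcal O(\gamma^2)$ in grade $3$. This proves the first relation except for quadratic $Q$. Using the cases already proved,
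\[
0\approx X_k-X_{k+1}=\gamma_kg(\eta_k)+\gamma_kA(\eta_k)X_k+\mathcal O(\gamma^2)\approx\gamma_kJX_k .
\]
Since $J$ is invertible, the second relation follows. For quadratic $Q$, the last term of \eqref{eq:poisson} equals $-\gamma_kP\hat\varphi(\eta_k)\nabla Q(X_k)\cdot g(\eta_k)+\mathcal O(\gamma^2)$. It is $\approx0$ by the second relation. This proves \eqref{eq:avg}.

\paragraph{Cubic terms.}
For a homogeneous cubic $Q$, rule (c), Taylor's formula and \eqref{eq:avg} give
\begin{align*}
0\approx\frac{Q(X_k)-Q(X_{k+1})}{\gamma_k}
&=\nabla Q(X_k)\cdot\bigl(g(\eta_k)+A(\eta_k)X_k\bigr)-\frac{\gamma_k}2g(\eta_k)^\top\nabla^2Q(X_k)g(\eta_k)+\mathcal O(\gamma^2)\\
&\approx\nabla Q(X_k)\cdot JX_k .
\end{align*}
Every homogeneous cubic $Q_0$ equals $\nabla Q(x)\cdot Jx$ for $Q(x)=\int_0^\infty Q_0(e^{-tJ}x)\,dt$. Hence $\varphi(\eta_k)Q_0(X_k)\approx0$.

\paragraph{Quadratic terms.}
By rule (c),
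\[
0\approx\gamma_k^{-1}(X_kX_k^\top-X_{k+1}X_{k+1}^\top)=f_kX_k^\top+X_kf_k^\top-\gamma_kf_kf_k^\top .
\]
Equation \eqref{eq:avg} and the cubic case give
\[
\gamma_kf_kf_k^\top\approx\gamma_k\pi(gg^\top),\qquad (f_k-g(\eta_k))X_k^\top\approx JX_kX_k^\top .
\]
Equations \eqref{eq:poisson} and \eqref{eq:avg} give
\[
g(\eta_k)X_k^\top\approx\md_{k+1}[g]X_{k+1}^\top-\gamma_k\pi\bigl((P\hat g)g^\top\bigr).
\]
Since $\Gamma=\pi(gg^\top+(P\hat g)g^\top+g(P\hat g)^\top)$, these relations combine to
\begin{equation}\label{eq:quad}
JX_kX_k^\top+X_kX_k^\top J^\top\approx\gamma_k\Gamma-\md_{k+1}[g]X_{k+1}^\top-X_{k+1}\md_{k+1}[g]^\top .
\end{equation}
The same rules give
\[
R_k\approx\gamma_k\pi\bigl((P\hat A)g\bigr)-\tfrac12\nabla^2\bar F(0)[X_kX_k^\top].
\]
Invert the Lyapunov operator in \eqref{eq:quad} and substitute in \eqref{eq:exp1}. By the definition \eqref{eq:b} of $b$,
\begin{equation}\label{eq:exp2}
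J\widetilde T=Jb\sum w_k\gamma_k+E_n+S+R,\qquad
S=\sum w_k\bigl(-\md_{k+1}[g]+\mathsf N_{k+1}X_{k+1}\bigr),
\end{equation}
with $\|R\|_2\le C(1+n\gamma^2)$. Here $\mathsf N_{k+1}$ is a matrix whose entries are fixed linear combinations of those of $\md_{k+1}[g]$ and $\md_{k+1}[A]$. In particular, $S$ is a sum of martingale differences.

\subsection{Mean and Covariance}
By \eqref{eq:es}, \eqref{eq:coal} and Lemma~\ref{lem:diff},
\[
|\Cov(X_k,\varphi(\eta_k))|\le C\gamma\sum_{i<k}e^{-c(k-i)}\le C\gamma .
\]
Taking expectations in the recursion gives $\E X_{k+1}=(I-\gamma_kJ)\E X_k+\mathcal O(\gamma^2)$. Since $X_{n_1}=0$, Assumption~\ref{a:stab} yields $|\E X_k|\le C\gamma$. Therefore $|\E E_n|\le C$, and \eqref{eq:exp2} proves the bound on the mean.

The same estimates give $|\E[\varphi(\eta_k)X_{k+1}]|\le C\gamma$. After conditioning on the chain up to time $k$, the cross terms in the covariance of an increment of $S$ have this form. The term quadratic in $X_{k+1}$ also has expectation $\mathcal O(\gamma)$. Hence
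\[
\Cov S=\sigma_n^2\Gamma+\mathcal O(n\gamma).
\]
By \eqref{eq:es} and Lemma~\ref{lem:diff}, $|\Cov(\widetilde T,X_k)|\le C$. Thus $|\Cov(\widetilde T,E_n)|+|\Cov E_n|\le C/\gamma$, and
\[
\Cov(J\widetilde T)=\Cov(J\widetilde T-E_n)+\mathcal O(1/\gamma)=\Cov(S+R)+\mathcal O(1/\gamma).
\]
The standard deviation of $R$ is at most $C(1+n\gamma^2)$. It is also at most $C\sqrt n$, because this holds for every other term of \eqref{eq:exp2}. It follows that $\Cov(S+R)=\Cov S+\mathcal O(\sqrt n(1+n\gamma^2))$. Finally,
\[
1/\gamma+n\gamma+\sqrt n(1+n\gamma^2)\le Cn\varepsilon_n,
\]
which proves the bound on the covariance. \qed

\section{Deferred Proofs}\label{app:rest}

\subsection{Proof of Proposition~\ref{prop:mom}}
In both settings $g$ is bounded, and $F(x,\xi)-g(\xi)=B(\xi)\Psi(x)$ with $\pi(B)\Psi=\bar F$. Under LM, take $B=A$ and $\Psi(x)=x$. Under NM, let $\Psi(x)$ stack the vectors $F(x,s)-g(s)$ for $s\in\mathcal S$, and let $B(\xi)$ select block $\xi$. Lemma~\ref{lem:stab} therefore applies.

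The quantity $Cq\gamma_k^2-c\gamma_k$ is at most $Cq$, and it is negative for $k>Cq^{1/a}$. So \eqref{eq:Pi} gives $\|\Pi_{s,t}\|_{4q}\le\exp(Cq^{1+1/a})$ for all $s\le t$. Applying the lemma to $x$ with $e_k=\gamma_k|g(\xi_k)|$ gives the crude bound
\begin{equation}\label{eq:crude}
\|x_s\|_{2q}\le(s+\|x_1\|_{4q})\exp(Cq^{1+1/a}).
\end{equation}

Let $t\ge C(q+\|x_1\|_{4q})^K$ with $K=K(a)$ large, and put $s=\lceil t/2\rceil$. Define $u_s=0$ and $u_{k+1}=e^{-\gamma_k}u_k-\gamma_kg(\xi_k)$. Couple $\xi$ with a stationary chain and use \eqref{eq:linear}. For $s\le k\le t$,
\[
\|u_k\|_{2q}\le Cq^{3/2}\sqrt{\gamma_t}+Cte^{-ct/q}\le Cq^{3/2}\sqrt{\gamma_t}.
\]
The difference $x-u$ satisfies \eqref{eq:pert} with $e_k=C\gamma_k|u_k|$. Since $q\gamma_s$ is small, $\|\Pi_{k,t}\|_{2q}\le Ce^{-c\gamma_t(t-k)}$ for $k\ge s$. Hence
\[
\|x_t\|_q\le Ce^{-ct\gamma_t}\|x_s\|_{2q}+Cq^{3/2}\sqrt{\gamma_t}.
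\]
By \eqref{eq:crude}, the first term is at most $\sqrt{\gamma_t}$ when $K$ and the constant in the lower bound on $t$ are large. Thus $B_q\le Cq^{3/2}$, with $k_0(q)\le C(q+\|x_1\|_{4q})^K$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
Solving the recursion gives $\bar y_n^w=\sigma_n^{-1}\sum_{j<n}c_{j,n}\xi_j$, where
\[
c_{j,n}=\sum_{k=j+1}^nw_k\frac{\gamma_j}{\gamma_k}\,p_{jk},\qquad p_{jk}=\gamma_k\prod_{i=j+1}^{k-1}(1-\gamma_i).
\]
For each $j$, the $p_{jk}$ form a probability distribution on $k>j$. Its mass beyond $k$ is at most $\exp(-\sum_{j<i\le k}\gamma_i)$. For $k\le2j$ we have $\gamma_j/\gamma_k\le2$, and for $k>2j$ we have $\gamma_jp_{jk}/\gamma_k\le C\exp(-ck^{1-a})$. Hence the $c_{j,n}$ are uniformly bounded, and $c_{\lfloor tn\rfloor,n}\to w(t)$ at each continuity point $t\in(0,1)$ of $w$. The coefficients of the extrapolated average have the same two properties, with $w=2\cdot\one_{(1/2,1]}$.

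Let $Y_n$ be the output under consideration. By dominated convergence, its variance $s_n^2$ tends to $1$. Expanding the cumulant generating function of $\xi_1$ gives, for fixed $t$,
\begin{equation}\label{eq:cgf}
\log\E e^{tY_n}=\frac{s_n^2t^2}2+\frac{\lambda t^3}{6\sqrt n}+o(n^{-1/2}).
\end{equation}

Suppose that, along a subsequence, Gaussian variables $Z_n$ are coupled with $Y_n$ so that $\sqrt n\|Y_n-Z_n\|_p\to D<\infty$. Then $\operatorname{Var}Z_n\to1$ and $\limsup\sqrt n|\E Z_n|\le D$. With $p'=p/(p-1)$, H\"older's inequality gives
\[
|\E e^{tY_n}-\E e^{tZ_n}|\le|t|\,\|Y_n-Z_n\|_p\bigl(\|e^{tY_n}\|_{p'}+\|e^{tZ_n}\|_{p'}\bigr).
\]
Both norms in parentheses tend to $e^{p't^2/2}$, and both expectations on the left tend to $e^{t^2/2}$. Therefore, for $t\ne0$,
\[
D_n(t):=\frac{\sqrt n}{t}\bigl(\log\E e^{tY_n}-\log\E e^{tZ_n}\bigr)
\quad\text{satisfies}\quad
\limsup|D_n(t)|\le2De^{t^2/(2(p-1))}.
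\]
By \eqref{eq:cgf},
\[
D_n(t)+D_n(-t)=\lambda t^2/3-2\sqrt n\,\E Z_n+o(1).
\]
Taking $t^2=p-1$ gives $|\lambda|(p-1)/3\le(4\sqrt e+2)D\le9D$. \qed

\end{document}
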